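# On the Testability of Monotonicity in Nonparametric Instrumental Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental quantile regression requires a valid instrument and an outcome that is monotone in a scalar disturbance. Specification tests of the model are therefore read as tests of monotonicity. This paper asks whether a failure of monotonicity violates the quantile restrictions at all. For outcomes that depend on the absolute value of a linear index plus a disturbance, we obtain a complete answer in a class of designs that includes the Gaussian one. The data are exactly those of a smooth monotone model if and only if the covariance of index and disturbance is nonnegative. The monotone model can then report large quantile effects where there are none. For general U-shaped outcome equations and weak endogeneity, we give a condition that is sufficient, and generically necessary, for a given quantile restriction to hold. We also show that the power reported against one standard nonmonotone alternative exceeds that of any test with correct level.

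*Keywords:* Nonparametric quantile regression, instrumental variable, monotonicity, specification test, observational equivalence, invariant curve.

## 1 Introduction

Nonseparable models let the effect of a regressor vary with unobserved characteristics. When the regressor is endogenous, this flexibility is commonly paid for by a monotonicity assumption. The assumption fails in simple situations. A cost that depends on the distance between a chosen quantity and an unobserved ideal, for instance, is U-shaped in the unobservable. It is thus important to know whether the data can reveal such a failure.

Let $Y$ be a scalar outcome, $Z$ a vector of regressors and $W$ a vector of instruments. The monotone model is
$$Y=\varphi(Z,V),\tag{1.1}$$
where

- *(a.1)* $V$ and $W$ are independent,
- *(a.2)* $\varphi(z,\cdot)$ is strictly increasing, and
- *(a.3)* $V$ is uniform on $(0,1)$.

It implies that $\varphi_q=\varphi(\cdot,q)$ solves
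$$\mathcal T\varphi_q=q,\qquad\text{where }\ \mathcal T\phi=\mathbb P(Y\le\phi(Z)\mid W).\tag{1.2}$$
Breunig (2020) tests whether (1.2) has a regular solution for every $q\in(0,1)$. He interprets this as a joint test of (a.1) and (a.2), and simulates its power against U-shaped outcome equations. If (a.2) fails, the true quantile function does in general violate (1.2). The null hypothesis is false, however, only if *no other* function solves (1.2). In this paper, we determine when this is the case.

Research on (1.2) with continuous regressors has concentrated on uniqueness and estimation of a solution whose existence is assumed. See Chernozhukov and Hansen (2005), Horowitz and Lee (2007) and Chen, Chernozhukov, Lee and Newey (2014). Hoderlein and Mammen (2007) question the monotonicity assumption, and Hoderlein, Su, White and Yang (2016) test it under conditional exogeneity. When $Z=W$, conditional quantiles always provide a monotone model (cf. Matzkin, 2003). Chen and Santos (2018) relate the local power of specification tests to the range of the derivative of $\mathcal T$. This is a first-order property, which does not decide whether a fixed alternative satisfies the null. Gunsilius (2021) shows that instrument validity is untestable with a continuous treatment if the structural equations are unrestricted. His construction does not provide an outcome equation satisfying (a.2).

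Closest to our question is work on a binary treatment. Wüthrich (2020) solves (1.2) in closed form under the assumptions of the local average treatment effect model, without restricting outcome ranks. Vuong and Xu (2017) derive the restrictions of the monotone model in the binary case. There, (1.2) has two unknowns for each $q$. With a continuous regressor and a complete instrument it is a nonlinear integral equation of the first kind. We know of no earlier result on its solvability when a failure of monotonicity makes outcome ranks depend on the regressor.

Our main result concerns $Y=|\beta^\top Z+U|$ and its increasing transformations, which may depend on $Z$. A smooth model (1.1) reproduces the distribution of $(Y,Z,W)$ if and only if $\operatorname{Cov}(\beta^\top Z,U)\ge0$. No smallness condition is needed. Hence the same outcome equation is undetectable under one sign of endogeneity and detectable under the other. A second theorem finds the same mechanism for general U-shapes under weak endogeneity. What matters is which branch of the U holds the majority at the quantile considered, and in which direction this majority changes with the regressor.

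The proofs identify solutions of (1.2) with invariant curves of a planar map. This device is familiar from the equichordal problem (Rychlik, 1997). We use the graph transform (Hirsch, Pugh and Shub, 1977), and Section 3 borrows ideas from the study of slow passage through period doubling (Baesens, 1991). In econometrics, Torgovitsky (2015) and D'Haultfœuille and Février (2015) iterate maps of the regressor to prove identification.

Section 2 states the sign criterion and its consequences. Section 3 treats general U-shapes, Section 4 returns to the simulation design of Breunig (2020), and Section 5 concludes. Proofs are collected in the appendix.

## 2 The sign criterion and its consequences

### 2.1 Definition of a monotone representation

The data are generated by
$$Y=g(Z,U),\qquad Z=X+bU,\tag{2.1}$$
where $U$ is scalar, $b\in\mathbb R^{d_z}$, and $X$ is the exogenous part of the regressors. Neither $U$ nor $X$ needs to be observed. The true structural quantile $\varphi^0(z,q)$ is the $q$-quantile of $g(z,U)$.

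A *monotone representation* is a continuously differentiable function $\varphi$ on $\mathbb R^{d_z}\times(0,1)$ with two properties. First, $\partial_q\varphi>0$, and $\varphi(z,\cdot)$ maps $(0,1)$ onto the interior of the range of $g(z,\cdot)$ for every $z$. Second, $Y=\varphi(Z,V)$ almost surely for some $V$ satisfying (a.1) and (a.3). If such a representation exists, then every test, at every sample size, rejects with the same probability under (2.1) as under a correctly specified model (1.1).

We also consider a null hypothesis which, like that of Breunig (2020), allows quantile curves to cross. With $\mathcal B_L$ the set of $L$-Lipschitz functions on $\mathbb R^{d_z}$, it reads
$$H_0(L):\quad\text{for every }q\in(0,1)\text{, some }\phi\in\mathcal B_L\text{ solves }\mathcal T\phi=q.$$

### 2.2 Assumptions and notation

**Assumption 1.** *(i) $U$ is independent of $(X,W)$. (ii) $U$ has a positive $C^\infty$ density $f$ on $\mathbb R$ with $(\log f)''<0$. (iii) $X$ has a positive density on $\mathbb R^{d_z}$, and $\mathbb E[h(X)\mid W]=0$ implies $h(X)=0$ for bounded $h$.*

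By part (i) the instrument is valid, so only monotonicity can fail. Part (ii) covers the normal, logistic and Gumbel distributions. Part (iii) is a bounded completeness condition. None of our existence results uses it. We write $F$ for the distribution function of $U$ and $\|\psi\|_W^2=\mathbb E[\psi(W)^2]$.

**Example 2.1 (Gaussian design).** Let $\omega,\varepsilon,\epsilon$ be independent standard normal variables, $0<\zeta<1$ and $|\vartheta|<1$. Put
$$W=\omega,\qquad Z=\zeta\omega+\sqrt{1-\zeta^2}\,\varepsilon,\qquad U=\vartheta\varepsilon+\sqrt{1-\vartheta^2}\,\epsilon.$$
This is the simulation design of Breunig (2020), written in normal scores. With $b=\vartheta\sqrt{1-\zeta^2}$ and $X=Z-bU$, the pair $(X,W)$ is independent of $U$. Given $W$, the variable $X$ is normal with mean $\zeta W$ and positive variance. Thus Assumption 1 holds. □

### 2.3 Observational equivalence

In the rest of this section,
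$$Y=|\beta^\top Z+U|,\qquad c:=\beta^\top b=\frac{\operatorname{Cov}(\beta^\top Z,U)}{\operatorname{Var}(U)}.\tag{2.2}$$

**Theorem 2.1.** *Let Assumption 1 and (2.2) hold. Then the following statements are equivalent.*

*(i) $c\ge0$.*

*(ii) There is a monotone representation $\varphi\in C^\infty$ with $\varphi_q\in\mathcal B_{\|\beta\|}$ for all $q$.*

*(iii) There is a monotone representation.*

*(iv) $H_0(L)$ holds for some $L<\infty$.*

Monotone representations carry over from $Y$ to $\Gamma(Z,Y)$, and back, whenever $\Gamma$ is smooth with $\partial_y\Gamma>0$ for $y>0$. The criterion therefore applies to quadratic loss, and it is compatible with an arbitrary smooth true quantile function.

To see where the sign comes from, consider a candidate $\phi(z)=y(\beta^\top z)$ and fix $X$. Suppose that the event $Y\le\phi(Z)$ is an interval $a\le U\le a^*$. Let $t$ and $t^*$ be the values of $\beta^\top Z$ at its ends. The interval has probability $q$ exactly when the map $M_q(t,y)=(t^*,y^*)$ given by
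$$a=-y-t,\qquad a^*=F^{-1}(F(a)+q),\qquad t^*=t+c(a^*-a),\qquad y^*=a^*+t^*\tag{2.3}$$
sends $(t,y(t))$ to $(t^*,y(t^*))$. So we seek invariant curves of $M_q$ that are ordered in $q$.

When $\beta^\top X$ is very negative, the probability responds mainly to the lower end, and the restriction determines the curve at $t$. When $\beta^\top X$ is very positive, it determines the curve at $t^*$. If $c>0$, then $t^*>t$, so the changeover skips an interval on which the curve is free. If $c<0$, an interval is determined twice, and the two determinations conflict.

The next result shows that the undetectable case is harmful. Consider the outcome
$$\widetilde Y=F(Y-\beta^\top Z)-F(-Y-\beta^\top Z).$$
Its potential outcome is uniform on $(0,1)$ at every $z$, so all true quantile effects are zero.

**Corollary 2.2.** *Let Assumption 1 and (2.2) hold with $c>0$ and $f$ symmetric about zero. Then $\widetilde Y$ has a $C^\infty$ monotone representation. Each of its monotone representations $\widetilde\varphi$ satisfies, for all $q\in(0,1)$,*
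$$\inf_z\widetilde\varphi(z,q)\le q<F(\rho_q)-F\big(-(1+2c)\rho_q\big)\le\sup_z\widetilde\varphi(z,q),\qquad\rho_q=F^{-1}\Big(\frac{1+q}2\Big).$$

For standard normal $U$ and $c=1$, the regressor appears to move the median outcome from at most $0.5$ to more than $0.72$. It has no effect on the distribution of potential outcomes, and the fitted model matches the data exactly.

**Remark 2.1 (Additional restrictions).** Breunig (2020) works on a bounded support and confines $\varphi_q$ to a fixed Sobolev ball. For $c>0$, a test that imposes such tighter bounds may still reject. It then rejects a $C^\infty$ monotone model with a valid instrument equally often, so the rejection concerns the bounds. Restrictions on the first stage can also help. In Example 2.1, the control function approach of Imbens and Newey (2009) identifies $\varphi^0$, but its joint independence assumption is not part of (a.1)–(a.3). □

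### 2.4 Detectability of a fixed alternative

For the other sign, the population criterion of the test is positive, however large the Lipschitz bound.

**Proposition 2.3.** *Let Assumption 1 and (2.2) hold with $c<0$. For every $L$ there is $q_0<1$ such that $\inf_{\phi\in\mathcal B_L}\|\mathcal T\phi-q\|_W>0$ for all $q\in(q_0,1)$.*

## 3 Extensions

We now allow general U-shapes. We fix a quantile $q$, take $Z$ scalar, and let $b\downarrow0$ while the distributions of $U$ and $(X,W)$ stay fixed. The case $b\uparrow0$ follows on replacing $z$ by $-z$.

If $g(z,\cdot)$ is U-shaped, its sublevel sets are intervals. Hence there is a function $A$ such that
$$g(z,u)\le\varphi^0(z,\tau)\iff A(z,\tau)\le F(u)\le B(z,\tau):=A(z,\tau)+\tau.\tag{3.1}$$
Fix a compact interval $J\subset(0,1)$ with $q$ in its interior. Let $C_b^\infty$ be the Fréchet space of bounded functions on $\mathbb R\times J$ with bounded derivatives of all orders. Let $\mathcal A$ be its open subset of functions $A$ for which $A$, $1-B$, $-\partial_\tau A$ and $\partial_\tau B$ have positive infima.

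**Assumption 2.** *(i) Each $g(z,\cdot)$ is continuous, first strictly decreasing and then strictly increasing. (ii) The restriction of $A$ to $\mathbb R\times J$ belongs to $\mathcal A$.*

The key quantity is
$$p(z)=\partial_\tau B(z,q).$$
Among the individuals whose potential outcome at $z$ has rank $q$, this is the share on the increasing branch. Let $\mathcal A_\downarrow$ be the open set of $A\in\mathcal A$ for which the majority passes from the increasing to the decreasing branch, that is,
$$p(z_1)>1/2>p(z_2)\quad\text{for some }z_1<z_2.$$
Finally, let $\mathcal R_L$ consist of the functions $\phi(z)=\varphi^0(z,\tau(z))$ with an $L$-Lipschitz rank function $\tau:\mathbb R\to(0,1)$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $A\notin\mathcal A_\downarrow$ and $\liminf_{|z|\to\infty}|p(z)-1/2|>0$. Let $k\ge1$. For all sufficiently small $b>0$, the equation $\mathcal T\phi=q$ has a solution $\phi(z)=\varphi^0(z,\tau(z))$ with $\tau\in C^k$. Uniformly in $z$, the derivatives of $\tau$ of orders $1,\dots,k$ are $O(b)$, and*
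$$\tau(z)=q-b\,\frac{d}{dz}\mathbb E\big[U\,\mathbb 1\{g(z,U)\le\varphi^0(z,q)\}\big]+O(b^2).\tag{3.2}$$
*If $\inf_z|p(z)-1/2|>0$, then for each $L>0$ and all sufficiently small $b$, this is the only solution in $\mathcal R_L$.*

*(ii) There is a dense $G_\delta$ subset of $\mathcal A_\downarrow$ with the following property. For every $A$ in it and every $L$, there are arbitrarily small $b>0$ for which $\mathcal T\phi=q$ has no solution in $\mathcal R_L$.*

In part (i) the quantile restriction holds exactly, although its solution has a bias of first order in $b$. If one branch has a uniform majority, this is true for both signs of $b$ and the solution is unique. So on an open set of U-shaped models, the restriction is satisfied and point identifies a function which is, in general, the wrong one.

## 4 The Monte Carlo design revisited

Let $\Phi$ be the standard normal distribution function and $v(u)=\Phi(u/4)$. In Example 2.1 with $\vartheta=0.8$, Breunig (2020, equation (4.5)) considers the alternatives
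$$Y=\Phi\big(\Phi(Z)+v(U)\big)(U/4)^{2j},\qquad j=1,2.\tag{4.1}$$
Here we read his $\Phi^{-2j}$ as the $2j$-th power of $\Phi^{-1}$, which is the reading that makes the model nonmonotone.

**Example 4.1.** The outcome (4.1) is an increasing function of $|U|e^{h(Z,U)}$, where $h(z,u)=\log\Phi(\Phi(z)+v(u))/(2j)$. We have $0<\partial_uh\le0.4v'$ and $|uv'|\le1/4$, so it is U-shaped. The ends $u^-<0<u^+$ of the median sublevel set satisfy $u^+<|u^-|$. Hence $u^+<0.68$ and $|u^-|\le u^+e^{0.4v(u^+)}<1$.

The shares of the two branches are proportional to $|u|f(u)/(1+u\,\partial_uh)$ at $u=u^\pm$. Since $uf(u)$ increases on $[0,1]$, we get $p(z)<1/2$. This inequality is uniform, and Assumption 2 holds, because everything depends smoothly on $\Phi(z)\in[0,1]$. By Theorem 3.1, the median restriction holds exactly when $|b|$ is small. □

The example does not cover a prescribed value of $b$. The following bound does. It compares (4.1) for $j=2$ with
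$$Y=\Phi\big(\Phi(Z)+1/2\big)\,\eta,\qquad\eta=\frac{\Phi(1/2+v(U))}{\Phi(1)}\,(U/4)^4.\tag{4.2}$$
This is a scale model whose continuously distributed error is independent of $W$. It satisfies (a.1)–(a.3), and its quantile curves are smooth functions of $\Phi(z)\in[0,1]$.

**Proposition 4.1.** *Consider $n$ independent observations from Example 2.1 with $\vartheta=0.8$ and any $\zeta\in(0,1)$. If a test rejects with probability at most $0.05$ under (4.2), then its power against (4.1) with $j=2$ is below $0.30$ for $n=500$ and below $0.43$ for $n=1000$.*

For this alternative, Table 2 of Breunig (2020) reports rejection frequencies of at least $0.65$ for $n=500$ and at least $0.95$ for $n=1000$. These cannot be the power of a test that holds its level at (4.2). We have not rerun the experiment, and the bound does not tell us the cause of the discrepancy.

## 5 Conclusion

A failure of monotonicity need not violate the instrumental quantile model, even with a complete instrument and all quantiles in use. For absolute index models, the sign of one covariance decides the matter. For general U-shapes under weak endogeneity, the direction in which the majority changes branch plays the same role. A non-rejection therefore gives limited support to the monotonicity assumption.

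Our results rely on the first stage in (2.1) and on scalar heterogeneity. Heterogeneity of higher dimension remains open, as does the existence of nonsmooth monotone models when $c<0$.

## A Appendix

### A.1 Proofs of Section 2

Write $T=\beta^\top Z$, and let $\mathbb P_x$ denote probability when $X$ is fixed at $x$. Under $\mathbb P_x$ we have $T=\theta+cU$ with $\theta=\beta^\top x$. Lemmas A.1–A.4 are stated in Section A.3.

**Proof of Theorem 2.1.** Clearly (ii) implies (iii) and (iv).

*Proof that (i) implies (ii).* If $c=0$, then $U$ is independent of $(T,W)$. Define $y(t,q)$ by $F(y-t)-F(-y-t)=q$. This function is smooth, with $\partial_qy>0$ and $|\partial_ty|<1$, and $\varphi(z,q)=y(\beta^\top z,q)$ is the required representation. Now let $c>0$. We construct $y$ in four steps.

*Step 1: an initial arc.* With $a_q$ and $\rho_q$ from Lemma A.1, put
$$y_0=(1+c)\rho_q,\qquad t_0=-y_0-a_q,\qquad t_1=t_0+2c\rho_q.$$
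Let $y(t,q)=y_0(q)$ on the strip $t_0(q)\le t\le t_1(q)$. Then $M_q(t_0,y_0)=(t_1,y_0)$. In the notation of (A.7), we have $a\le a_q$, $s=0$ and $w=f(a)/(2f(a_q))\in(0,1/2]$ on this strip. So $y$ is admissible there.

*Step 2: continuation.* Repeated use of Lemma A.2 extends $y$ to admissible strips $[t_n,t_{n+1}]$, $n\ge1$. Each has width at least $cq/\max f$, so they exhaust the half line. All inequalities in (A.7) are strict for $n\ge2$.

After the reflection $t\mapsto-t$, the inverse of $M_q$ is the map (2.3) for the density $f(-\,\cdot)$. The reflected initial arc is the one that Step 1 produces for this density. Hence the same argument extends $y$ to the strips $[t_n,t_{n+1}]$, $n\le-1$. The complete graph is invariant under $M_q$.

At $t_0$ we have $\kappa=1$, $s=0$ and $w=1/2$. By (A.8), the derivatives at $t_1$ from the right are $\partial_ty=0$ and $\partial_qy=(1+c)/(2f(a_q))=y_0'(q)$. They agree with those from the left. The maps $M_q^{\pm1}$ transport this agreement to all other junctions. Thus $y$ is $C^1$ on $\mathbb R\times(0,1)$ and $C^\infty$ off the smooth curves $t=t_n(q)$. It satisfies
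$$y>0,\qquad|\partial_ty|<1,\qquad\partial_qy>0.\tag{A.1}$$

*Step 3: smoothing.* Consider the part of the graph between the point over $(t_{-1}+t_0)/2$ and the image of that point. Its only junction is $t_0$. We use that $C^\infty$ functions are dense in the strong $C^1$ topology on an open subset of $\mathbb R^2$ (Hirsch, 1976, Chapter 2, Theorem 2.4). Take such an approximation $\bar y$ of $y$, and a smooth cutoff $\chi$ that equals one near $t_0(q)$ and zero near the two ends. Then $\hat y=y+\chi(\bar y-y)$ is $C^\infty$ on this strip and equals $y$ near its ends. Moreover, $|\hat y-y|+\|\nabla\hat y-\nabla y\|$ can be made smaller than any prescribed positive continuous function of $q$.

Choose that function so small that the graph of $\hat y$, its first three images and its first three preimages are graphs satisfying (A.1). The third image lies over $[t_2,t_4]$, where $y$ satisfies (A.7) strictly, so we may also require it to be admissible. We require the same of the third preimage in the reflected problem. These are finitely many open conditions, and for $q$ in a compact set they concern compact sets. They can therefore be met.

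Lemma A.2 now gives (A.1) for all further images and preimages. Consecutive pieces join smoothly, since near their ends they coincide with a smooth part of the old graph. We obtain a $C^\infty$ function, again called $y$, that satisfies (A.1) and has invariant graphs.

*Step 4: verification.* Fix $x$ and $q$. The event $Y\le y(T,q)$ is
$$-y(T,q)-T\le U\le y(T,q)-T,\qquad T=\theta+cU.$$
By (A.1), both bounds are nonincreasing in $U$. So the event is an interval, whose ends are the unique points of equality. Let $a$ be the lower end and $t=\theta+ca$. Then (2.3) gives $t^*=\theta+ca^*$, and invariance gives $a^*=y(t^*,q)-t^*$. Hence $a^*$ is the upper end, and $\mathbb P_x(Y\le y(T,q))=q$.

It remains to find the range of $y(t,\cdot)$. Since $F(-y-t)<1-q$, we have $y\to\infty$ as $q\to1$. By (2.3), $(1+c)(a^*-a)=y+y^*>y$. Hence
$$q\ge F\big(-y-t+y/(1+c)\big)-F(-y-t),$$
which forces the monotone limit of $y$ as $q\to0$ to be zero.

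As $Y>0$ almost surely, we may define $V$ by $Y=y(T,V)$. Then $\mathbb P(V\le q\mid X,W)=q$ for all $q$, and $\varphi(z,q)=y(\beta^\top z,q)$ satisfies (ii).

*Proof that (iii) and (iv) each imply (i).* Let $c<0$. For a solution $\phi$ of $\mathcal T\phi=q$, put $y(t)=\phi(tb/c)$. We use only points $x=\theta b/c$, for which $\phi(Z)=y(T)$ under $\mathbb P_x$. Let $R_+=F^{-1}(q)$ and $R_-=-F^{-1}(1-q)$.

For a log-concave density, $f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing (Bagnoli and Bergstrom, 2005). With $\lambda=f(0)$, it follows that for $u,h\ge0$,
$$1-F(u+h)\le e^{-\lambda h}(1-F(u)),\qquad F(-u-h)\le e^{-\lambda h}F(-u).\tag{A.2}$$
We claim that there is a constant $C$ such that, for all $q$ near one,
$$y(t)\ge\max(R_++t,\;R_--t)-C\quad\text{for all }t.\tag{A.3}$$

Suppose first that $\phi=\varphi_q$ for a monotone representation, and let $q>1/2$. Put $u=y(t)-t$ and $\theta=t-cu$. By Lemma A.3(ii), $u$ is an end of an interval of probability $q$. So the continuous function $y(t)-t$ avoids the nonempty interval $(-R_-,R_+)$. It tends to $+\infty$ as $t\to-\infty$, and hence it is at least $R_+$ everywhere. In the same way, $-y(t)-t\le-R_-$. This is (A.3) with $C=0$.

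Suppose next that $\phi\in\mathcal B_L$. Put $\delta=1/(|c|+L\|b\|)$. Given $t$, let $u_1=\max(y(t)-t+1,0)$ and $\theta=t-cu_1$. If $u_1<U<u_1+\delta$, then $y(T)-T\le y(t)-t+1<U$, so $Y>y(T)$. Lemma A.3(i) and (A.2) yield
$$1-F(R_+)=1-q\ge(1-e^{-\lambda\delta})(1-F(u_1)).$$
Using (A.2) again, we get $R_+-u_1\le C_0:=-\lambda^{-1}\log(1-e^{-\lambda\delta})$. Once $R_+>C_0$, this gives $u_1>0$ and $y(t)-t\ge R_+-C_0-1$. The other half of (A.3) follows by reflection.

Now put $R=(R_++R_-)/2$ and $\bar t=(R_--R_+)/2$. Then (A.3) reads $y(t)\ge R-C+|t-\bar t|$. Choose $\theta=(1+c)\bar t$, so that $T-\bar t=c(U+\bar t)$ and $Y=|1+c|\,|U+\bar t|$. The event $Y\ge y(T)$ then implies
$$\gamma\,|U+\bar t|\ge R-C,\qquad\gamma:=|1+c|-|c|.$$
This event has probability at least $1-q$ by Lemma A.3(i). Because $c<0$, we have $\gamma<1$.

If $\gamma\le0$, the event is empty once $R>C$, a contradiction. If $0<\gamma<1$, it implies $U\ge R_++\Delta$ or $U\le-R_--\Delta$, where $\Delta=(R-C)/\gamma-R\to\infty$ as $q\to1$. By (A.2) its probability is then at most $2e^{-\lambda\Delta}(1-q)$. This is again a contradiction for all $q$ near one. □

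**Proof of Corollary 2.2.** The monotone representations of $\widetilde Y$ are the functions $\widetilde\varphi=F(\varphi-\beta^\top z)-F(-\varphi-\beta^\top z)$, where $\varphi$ represents $Y$. So existence follows from Theorem 2.1.

Apply Lemma A.3(ii) with $\theta=0$. The interval contains zero and has probability $q$, so it contains $\rho_q$ or $-\rho_q$. Hence $y(t,q)\ge(1+c)\rho_q$ at $t=c\rho_q$ or at $t=-c\rho_q$. By symmetry of $f$, either case gives the bound on the supremum.

Now let $\theta\to\infty$. The interval contains $-\theta/(1+c)\to-\infty$, so its upper end $a^*$ tends to $F^{-1}(q)$. At $t=\theta+ca^*$ we have $y(t,q)=a^*+t$. Thus $\widetilde\varphi(tb/c,q)=F(a^*)-F(-a^*-2t)\to q$. □

**Proof of Proposition 2.3.** The proof of Theorem 2.1 gives $q_0<1$ such that $\mathcal B_L$ contains no solution for any $q>q_0$. Suppose that $\|\mathcal T\phi_n-q\|_W\to0$ for such a $q$ and some $\phi_n\in\mathcal B_L$. The sequence $\phi_n(0)$ is bounded, since otherwise $\mathcal T\phi_n$ would tend to $0$ or $1$ along a subsequence. By the Arzelà–Ascoli theorem, a subsequence converges pointwise to some $\phi\in\mathcal B_L$. As $(Z,U)$ has a density, $\mathbb P(Y=\phi(Z))=0$. Dominated convergence gives $\mathcal T\phi=q$, a contradiction. □

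### A.2 Proofs of Sections 3 and 4

**Proof of Theorem 3.1.** Throughout, $C$ denotes positive constants that do not depend on $b$ or $z$.

*Existence in (i).* Define a map $(z,\tau)\mapsto(z^*,\tau^*)$ by
$$z^*=z+b\big[F^{-1}(A(z,\tau)+q)-F^{-1}(A(z,\tau))\big],\qquad B(z^*,\tau^*)=A(z,\tau)+q.\tag{A.4}$$
For small $|\tau-q|$ and $|b|$, it is smooth in $(z,\tau,b)$ with bounded derivatives, by the implicit function theorem. At $(\tau,b)=(q,0)$ we have $\tau^*=q$ and $\partial\tau^*/\partial\tau=-m(z)$, where $m=(1-p)/p$. By Lemma A.4(i), it suffices to find an invariant graph close to $\tau=q$ with bounded slope.

Let $N=k+3$ and $\bar\tau=q+\sum_{j=1}^{N-1}b^j\tau_j(z)$. Expand $\tau^*-\bar\tau(z^*)$, evaluated at $(z,\bar\tau(z))$, in powers of $b$. The coefficient of $b^j$ is $-\tau_j/p$ plus terms involving only $\tau_1,\dots,\tau_{j-1}$ and their derivatives. We choose the $\tau_j$ successively so that these coefficients vanish. They are bounded together with all their derivatives. In particular, with $A$ and $B$ evaluated at $(z,q)$,
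$$\tau_1=-\partial_zA\,\big[F^{-1}(B)-F^{-1}(A)\big]=-\frac d{dz}\int_A^BF^{-1}(s)\,ds,$$
which is the coefficient in (3.2).

In the coordinate $e=\tau-\bar\tau(z)$, the map becomes
$$z^*=z+b\,\alpha(z,e),\qquad e^*=\Lambda(z,e)\,e+b^Nr(z).$$
The functions $\alpha,\Lambda,r$ and their derivatives are bounded uniformly in $b$. Moreover, $\alpha\ge\alpha_0:=q/\max f$ and $|\Lambda|\le m(z)+C(b+|e|)$.

For an arc $e(z)$, put $\mathcal E(z)=\sum_{j=0}^kb^j|e^{(j)}(z)|$. Suppose that $\mathcal E\le b^{k+1}$ on the arc, so that $|e^{(j)}|\le b$ for $j\le k$. Then $z\mapsto z^*$ differs from the identity by $O(b)$ in $C^k$, and the image is again a graph. The Leibniz and chain rules give, for $j\le k$,
$$|e^{*(j)}(z^*)|\le(m(z)+Cb)\,|e^{(j)}(z)|+C\sum_{i<j}|e^{(i)}(z)|+Cb^N.$$
Multiplying by $b^j$ and summing yields
$$\mathcal E^*(z^*)\le(m(z)+Cb)\,\mathcal E(z)+Cb^N.\tag{A.5}$$
The inverse map has the same form, with steps to the left and $1/m$ in place of $m$.

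Let $z_\circ=\inf\{z:p(z)>1/2\}\in[-\infty,\infty]$. Since $A\notin\mathcal A_\downarrow$, we have $m\le1$ to the right of $z_\circ$ and $m\ge1$ to the left. Suppose first that $z_\circ$ is finite. The image of the line $e=0$ is a graph $e=b^N\tilde r(z)$, where $\tilde r$ and its derivatives are bounded. On $[z_\circ,z_\circ+b\alpha(z_\circ,0)]$, take the initial arc $e=b^N\chi\tilde r$. Here $\chi$ is a smooth cutoff that is zero near the left end and one near the right end, with $|\chi^{(j)}|\le Cb^{-j}$. This arc has $\mathcal E\le Cb^N$, and it joins its image and its preimage smoothly.

We now iterate forward. By the condition at infinity, all factors $m+Cb$ along an orbit are below a fixed $m_0<1$, apart from at most $C/b$ factors that are at most $1+Cb$. A product of $l$ consecutive factors is thus at most $Cm_0^{\max(l-C/b,\,0)}$. By induction, (A.5) gives $\mathcal E\le Cb^{N-1}\le b^{k+1}$ on all images, if $b$ is small. The same argument applies to preimages, because $1/m\le1+Cb$ on the initial arc and to its left. All steps have length at least $\alpha_0b$, so the arcs form an invariant graph over $\mathbb R$ with the asserted bounds.

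If $z_\circ=-\infty$, start at $-n$ and iterate forward only. The bounds are uniform in $n$. The Arzelà–Ascoli theorem yields an invariant graph over $\mathbb R$, with the same bounds up to order $k-1$. This suffices, as $k$ is arbitrary. The case $z_\circ=\infty$ is symmetric.

*A comparison identity.* Let $\tau$ and $\tilde\tau$ be $L$-Lipschitz, $J$-valued solutions for $A$ and for $A+h$, respectively. Here $h=h(z)$ tends to zero in $C^1$ as $b\to0$. Given $z_0$, let $(z_n)_{n\in\mathbb Z}$ be its orbit along the graph of $\tau$. In the notation of Lemma A.4, this means that $z_n=z^-(x_n)$ and $z_{n+1}=z^+(x_n)$ for some $x_n$. Then $\alpha_0b\le z_{n+1}-z_n\le Cb$.

Put $\delta_n=\tilde\tau(z_n)-\tau(z_n)$. By the mean value theorem, the upper and lower bounds in (3.1) at $z_n$ differ between the two solutions by
$$\Delta_n^+=p_n\delta_n+h(z_n),\qquad\Delta_n^-=-(1-p_n)\delta_n+h(z_n).$$
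Here $p_n=p(z_n)+o(1)$ uniformly, by Lemma A.4(ii).

At $x_n$ we have $F(\tilde u^-)-F(u^-)=\Delta_n^-+O(b|\tilde u^--u^-|)$. The ends stay in a compact set, where $f$ is bounded below. Hence $F(\tilde u^-)-F(u^-)=(1+O(b))\Delta_n^-$. Likewise, $F(\tilde u^+)-F(u^+)=(1+O(b))\Delta_{n+1}^+$. Both intervals have probability $q$, so
$$\Delta_{n+1}^+=(1+O(b))\,\Delta_n^-,\qquad\text{and}\qquad\Delta_n^-=-\frac{1-p_n}{p_n}\,\Delta_n^+\ \text{ if }h(z_n)=0.\tag{A.6}$$

*Uniqueness in (i).* Take $h=0$. If $\inf|p-1/2|>0$, the recursion (A.6) is a uniform contraction in one direction of $n$. The sequence $(\Delta_n^+)_{n\in\mathbb Z}$ is bounded, so it vanishes. As $z_0$ is arbitrary, $\tilde\tau=\tau$. By Lemma A.4(ii), this covers all solutions in $\mathcal R_L$.

*Proof of (ii).* For integers $L,l\ge1$, let $\mathcal F_{L,l}$ be the set of $A\in\mathcal A_\downarrow$ that have an $L$-Lipschitz, $J$-valued solution for every $b\in(0,1/l)$. For each fixed $b$, the compactness argument in the proof of Proposition 2.3 shows that solvability passes to limits of $A$. So $\mathcal F_{L,l}$ is closed in $\mathcal A_\downarrow$. By Baire's theorem and Lemma A.4(ii), it suffices to show that it has no interior point.

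Suppose that $A$ is an interior point. Adding a small multiple of $\tau-q$ to $A$ adds a constant to $p$. By Sard's theorem, we may therefore assume that $1/2$ is a regular value of $p$. Then some $z_0$ has $p(z_0)=1/2$ and $p'<0$ on an interval $[z_0-d,z_0+d]$.

Take a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and put
$$h(z)=\exp(-b^{-1/2})\,\chi\big((z-z_0)/(\alpha_0b)\big).$$
As $b\to0$, we have $A+h\to A$ in $C_b^\infty$. So for small $b$, both $A$ and $A+h$ have solutions at this $b$. Moreover, $h(z_n)=0$ for $n\ne0$.

Iterate (A.6) forward from the first orbit point in $[z_0-d,z_0]$. There are $O(1/b)$ factors, each of modulus at most $1+o(1)$. Those with $z_n\le z_0-d/2$ are bounded away from one, and their number is of order $1/b$. Thus $|\Delta_0^+|\le e^{-c_1/b}$ for some $c_1>0$. Iterating backward from $z_0+d$ gives $|\Delta_0^-|\le e^{-c_1/b}$ in the same way. But then
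$$\exp(-b^{-1/2})=h(z_0)=(1-p_0)\Delta_0^++p_0\Delta_0^-\le e^{-c_1/b},$$
which is false for small $b$. □

**Proof of Proposition 4.1.** Let $\ell=\log\Phi$. The function $\ell'$ is positive, decreasing and convex (Sampford, 1953). Hence $\ell'\le0.8$ and $|\ell''|\le2/\pi<0.64$ on $[0,\infty)$. Also, $v'\le0.1$, $|uv'|\le0.25$ and $u^2|v''|\le0.47$.

Fix $\bar z=\Phi(Z)\in[0,1]$ and define
$$4h_1(u)=\ell(\bar z+v(u)),\qquad4h_0(u)=\ell(\bar z+\tfrac12)+\ell(\tfrac12+v(u))-\ell(1).$$
For $\nu\in[0,1]$, put $h_\nu=h_0+\nu\delta$ with $\delta=h_1-h_0$, and let $S_\nu=Ue^{h_\nu(U)}$. Then $(S_1/4)^4$ and $(S_0/4)^4$ are the outcomes (4.1) and (4.2). It suffices to bound the power of tests that observe $(S_\nu,Z,W)$.

We have $\delta(0)=0$ and $|\delta'|\le\frac14\cdot\frac12\cdot0.64\cdot0.1=0.008$. The function $\gamma=uh_\nu'$ satisfies
$$|\gamma|\le0.05,\qquad|u\gamma'|\le0.05+\tfrac14(0.64\cdot0.25^2+0.8\cdot0.47)<0.16.$$
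So $S_\nu$ is a smooth increasing bijection of $U$. The ratio $\xi=\partial_\nu S_\nu/\partial_uS_\nu=u\delta/(1+\gamma)$ obeys
$$|\xi|\le0.008\cdot1.06\,u^2,\qquad|\xi'|\le0.008\cdot2.3\,|u|.$$

Given $(Z,W)$, the variable $U$ is normal with mean $\mu=0.8\,\varepsilon$ and variance $0.36$. The score for $\nu$ is therefore $\xi(U)(U-\mu)/0.36-\xi'(U)$. Gaussian integration by parts bounds the Fisher information by
$$\mathbb E[\xi'^2]+\frac{\mathbb E[\xi^2]}{0.36}\le0.008^2\Big(2.3^2+\frac{3\cdot1.06^2}{0.36}\Big)<I:=9.4\cdot10^{-4}.$$
By the Cauchy–Schwarz inequality, the rejection probability $\pi(\nu)$ of any test satisfies $|\pi'|\le\sqrt{nI\,\pi(1-\pi)}$. Consequently,
$$\arcsin\sqrt{\pi(1)}\le\arcsin\sqrt{0.05}+\tfrac12\sqrt{nI}.$$
The right side is below $0.569$ for $n=500$ and below $0.711$ for $n=1000$. Finally, $\sin^2(0.569)<0.30$ and $\sin^2(0.711)<0.43$. □

### A.3 Technical assertions

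Assumption 1 is in force throughout. For $F(a)<1-q$, let $a^*$ be as in (2.3) and put $\kappa(a)=f(a)/f(a^*)$.

**Lemma A.1.** *The function $\kappa$ is strictly increasing and equals one at a unique point $a_q$, which is smooth in $q$. The density $f$ is increasing on $(-\infty,a_q]$. The half length $\rho_q=(a_q^*-a_q)/2$ has derivative $1/(2f(a_q))$ in $q$.*

*Proof.* The function $H=f\circ F^{-1}$ is positive and vanishes in the limit at $0$ and $1$. Since $H'=(\log f)'\circ F^{-1}$, we have $H''<0$ and thus $(\log H)''<0$. It follows that $\kappa(a)=H(F(a))/H(F(a)+q)$ has a positive derivative and ranges over $(0,\infty)$. This gives $a_q$ and its smoothness. As $f(a_q)=f(a_q^*)$, the mode of $f$ lies between these two points. Differentiating $F(a_q^*)-F(a_q)=q$ gives the last claim. □

For $c>0$, $0<\kappa\le1$ and $x>0$, define
$$D(\kappa,x)=x-\frac{\kappa x}{1+c(1-\kappa)x}.$$
This function is strictly decreasing in $\kappa$. It satisfies $0\le\partial_xD\le1$, $D(1,x)=0$ and $D(\kappa,1)<1$.

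For a $C^1$ function $y(t,q)$, write
$$a=-y-t,\qquad s=\partial_ty,\qquad w=\frac{f(a)\,\partial_qy}{1+c(1+s)}.$$
We call $y$ *admissible* on a set if, at all its points,
$$a\le a_q,\qquad0\le s\le D(\kappa(a),1),\qquad0<w<1.\tag{A.7}$$

**Lemma A.2.** *Let $c>0$, and let $y$ be admissible on a strip $t_0(q)\le t\le t_1(q)$ with smooth boundaries. Suppose that $M_q$ maps the left end of the graph of $y(\cdot,q)$ to its right end. Then the images of these graphs define an admissible $C^1$ function on an adjacent strip $t_1(q)\le t\le t_2(q)$, whose ends are related in the same way. On the new strip, $a<a_q$ and $s<D(\kappa(a),1)$. If the latter inequality holds on the old strip, then $s>0$ on the new one.*

*Proof.* Write $\kappa=\kappa(a)\le1$. Along the graph, with $q$ fixed, $da=-(1+s)\,dt$ and $da^*=\kappa\,da$. Hence
$$dt^*/dt=1+c(1-\kappa)(1+s)\ge1.$$
So the image is a graph over the adjacent strip, and it is jointly $C^1$ by the inverse function theorem. Its slope is $s^*=1+da^*/dt^*$. For its $q$-derivative, differentiate $F(a^*)-F(a)=q$ while holding $\theta=t-ca=t^*-ca^*$ fixed. The two results are
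$$s^*=D(\kappa,1+s)-s,\qquad\frac{f(a^*)\,\partial_qy(t^*,q)}{1+c(1-s^*)}=1-w.\tag{A.8}$$
Since $0\le\partial_xD\le1$, the first identity gives
$$0\le D(\kappa,1)-s\le s^*\le D(\kappa,1).$$

Thus $y$ is nondecreasing in $t$ across both strips. The value of $a$ at the image point, $\tilde a=-y^*-t^*$, is therefore strictly smaller than $a\le a_q$. By Lemma A.1, $\kappa(\tilde a)<\kappa$, so $s^*<D(\kappa(\tilde a),1)$.

Lemma A.1 also gives $f(\tilde a)\le f(a)\le f(a^*)$. The second identity in (A.8) and $s^*\ge0$ now yield
$$0<\frac{f(\tilde a)\,\partial_qy(t^*,q)}{1+c(1+s^*)}\le1-w<1.$$
This proves admissibility. The last claim follows from $s^*\ge D(\kappa,1)-s$. □

**Lemma A.3.** *Let (2.2) hold with $c\ne0$.*

*(i) If $\phi$ is continuous and $\mathcal T\phi=q$, then $\mathbb P_x(Y<\phi(Z))\le q\le\mathbb P_x(Y\le\phi(Z))$ for every $x$.*

*(ii) Let $\varphi$ be a monotone representation and $y(t,q)=\varphi(tb/c,q)$. Then $c\ne-1$. For all $\theta$ and $q$, the set*
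$$\{u:|\theta+(1+c)u|\le y(\theta+cu,q)\}$$
*is an interval of probability $q$ containing $u_0=-\theta/(1+c)$. Its finite ends are exactly the points of equality.*

*Proof.* By Assumption 1(i) and (iii), $\mathbb P_x(Y\le\phi(Z))=q$ for a dense set of $x$. By Fatou's lemma, $\mathbb P_x(Y<\phi(Z))$ is lower semicontinuous in $x$ and $\mathbb P_x(Y\le\phi(Z))$ is upper semicontinuous. This proves (i).

For (ii), part (i) gives, for all $q<q'$,
$$q\le\mathbb P_x(Y\le\varphi_q(Z))\le\mathbb P_x(Y<\varphi_{q'}(Z))\le q'.$$
Hence $\mathbb P_x(Y\le\varphi_q(Z))=q$ for all $x$ and $q$. This excludes $c=-1$, for then $Y=0<\varphi_q(Z)$ at $x=0$.

For $u\ne u_0$, define $\Psi(u)$ by $y(\theta+cu,\Psi(u))=|\theta+(1+c)u|$. This function is $C^1$, and $\Psi(U)$ is uniform. Suppose that $\Psi'(u_1)=0$. Then $\Psi$ maps $[u_1-h,u_1+h]$, whose probability is of order $h$, into an interval of length $o(h)$. This contradicts uniformity.

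So $\Psi$ is strictly monotone on each side of $u_0$. It is positive and tends to zero at $u_0$, because each $y(\cdot,q)$ is positive and continuous. Thus it increases strictly away from $u_0$, which proves (ii). □

In the setting of Section 3, we call $\tau$ a solution if $\phi(z)=\varphi^0(z,\tau(z))$ solves $\mathcal T\phi=q$. By (3.1), for $J$-valued $\tau$ this property can be stated in terms of $A\in\mathcal A$ alone.

**Lemma A.4.** *Let Assumption 2 hold and fix $L$. The following statements hold as $b\downarrow0$, uniformly over perturbations $A+h(z)$ with $h$ sufficiently small in $C^1$.*

*(i) Let $\tau:\mathbb R\to J$ be $L$-Lipschitz. Under $\mathbb P_x$, the event $Y\le\phi(Z)$ is $u^-(x)\le U\le u^+(x)$, where*
$$F(u^-)=A(z^-,\tau(z^-)),\qquad F(u^+)=B(z^+,\tau(z^+)),\qquad z^\pm=x+bu^\pm.$$
*The maps $x\mapsto z^\pm(x)$ are increasing homeomorphisms of $\mathbb R$. The function $\tau$ is a solution if and only if $F(u^+)-F(u^-)=q$ for all $x$, that is, if and only if its graph is invariant under (A.4).*

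*(ii) Uniformly over all $L$-Lipschitz solutions, $\sup_z|\tau(z)-q|\to0$.*

*Proof.* The functions $F^{-1}(A(z,\tau(z)))$ and $F^{-1}(B(z,\tau(z)))$ are bounded and Lipschitz in $z$. After the substitution $z=x+bu$, they are contractions in $u$ for small $b$. Their fixed points are $u^-(x)$ and $u^+(x)$. These are Lipschitz in $x$, uniformly in $b$, which gives the first two claims of (i). The last one follows from Assumption 1 and continuity in $x$.

For (ii), let $d>0$ with $q\pm d\in J$, and suppose that $\tau(z)\ge q+2d$. If $|x-z|$ and $|bU|$ are at most $d/(2L)$, then $\tau(x+bU)\ge q+d$. The sets in (3.1) increase with $\tau$, and $A(\cdot,q+d)$ is Lipschitz. Therefore
$$\mathbb P_x(Y\le\phi(Z))\ge q+d-o(1)$$
uniformly over these $x$. This contradicts the fact that the probability equals $q$ for almost every $x$. The case $\tau(z)\le q-2d$ is symmetric. □
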